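\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\VCG}{\mathit{VCG}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Cardinal Auctions with Few Edition Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{cardinal auction}, bidders care how many copies of a good are issued, and their bids
determine that number. We ask how much of this flexibility is needed. An auctioneer who knows the
prior announces a \emph{menu} of $s$ edition sizes, and the bids select one of them. For arbitrary
nonnegative values that are nonincreasing in the edition size, we show that
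(a)~with i.i.d.\ bidders, some menu loses only an $O(1/s)$ fraction of the optimal expected
efficiency, and this rate is tight;
(b)~with independent bidders, some menu loses only an $O(\log\log s/s)$ fraction; and
(c)~with independent bidders, a single size is within a factor $4.75$ of optimal, and a single size
sold at one posted price is within a factor $6$.
These bounds do not depend on the number of bidders, the number of possible sizes or the range of
values. The menu bounds also hold for optimal revenue when each bidder has a finitely supported
value and an independent private cap on the size. In contrast, with correlated bidders and $m$
possible sizes, any constant factor can require $\Omega(\log m)$ of them.
\end{abstract}

\section{Introduction}

An auctioneer can issue up to $m$ copies of a good, and each additional copy makes the others less
attractive. When should she decide how many to issue? She has three options:
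\begin{itemize}
\item fix the number before the auction, using an estimate of demand,
\item let the bids select any number from $1$ to $m$, or
\item announce a few numbers and let the bids select among them.
\end{itemize}
The second option is the \emph{cardinal auction} of Muthukrishnan~\cite{Mut09}. Gupte, Krushevskaja
and Muthukrishnan~\cite{GKM12} motivate it by the inefficiency of the first, and then compare two
ways of pricing it. They do not measure that inefficiency. In this paper we measure it, and we study
how fast it disappears under the third option.

\section{Model}

There are $n\ge m$ bidders, each wanting one copy. Bidder $i$ has a private \emph{value curve}
\[
v_i(1)\ge v_i(2)\ge\dots\ge v_i(m)\ge 0 .
\]
An outcome consists of an \emph{edition size} $k\in[m]$ and a set of at most $k$ winners. Winner $i$
has utility $v_i(k)$ minus her payment, and losers obtain no value. Unsold copies count toward the
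edition size, like ad slots that a publisher fills with its own ads.

The bidders of~\cite{GKM12} are \emph{capped}. Such a bidder has a value $u_i$ and a cap $k_i$, and
her utility is $-\infty$ if she wins in an edition larger than $k_i$. We represent her by the curve
$v_i(k)=u_i\one[k\le k_i]$ and never give her a copy above her cap. General curves are an extension
suggested at the end of~\cite{GKM12}.

The curves are drawn from a known prior. Bidders are \emph{independent} if $v_1,\dots,v_n$ are
independent, and \emph{i.i.d.} if they also have the same law. The entries of a single curve may
depend on each other arbitrarily.

\medskip\noindent
{\bf Motivating Scenarios.}
A web publisher needs a different page layout for each number of ads, and can maintain only a few
layouts. A maker of limited editions, or a vendor of data licenses, may have to settle the terms for
each possible size before bidding opens. In both cases every size on offer has a cost, and the
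seller wants to know what one more size is worth.

\subsection{Auctions}

Let $W_k$ be the sum of the $k$ largest numbers among $v_1(k),\dots,v_n(k)$. This is the highest
efficiency of an edition of size $k$. A \emph{menu} is a nonempty set $S\subseteq[m]$ that depends on
the prior but not on the bids.

\medskip\noindent
$\mathbf{VCG}_S$. This auction selects the most efficient outcome with size in $S$ and charges VCG
payments. It optimizes over a fixed range of outcomes, so it is truthful~\cite{NR07}. Its expected
efficiency is
\[
\eff(S)=\E\max_{k\in S}W_k ,
\]
and no auction with sizes in $S$ does better. Our benchmark is $\eff^*=\eff([m])$, which we assume is
positive and finite. Since the curves are nonincreasing,
$\max_kW_k=\max_{|A|\le m}\sum_{i\in A}v_i(|A|)$. Thus, for capped bidders, $\eff^*$ is the expected
efficiency of the auction $\VCG_{CA}$ of~\cite{GKM12}.

\begin{example}
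Two bidders have value $40$ and cap $2$. A third has cap $1$, and her value is $100$ or $0$ with
equal probability. Then $\eff(\{1\})=70$, $\eff(\{2\})=80$ and $\eff^*=90$. \hfill$\Box$
\end{example}

\noindent
{\bf Greedy menus.} Start with $S_m=[m]$. Obtain $S_{s-1}$ from $S_s$ by deleting a size whose
deletion lowers $\eff$ the least. This gives nested menus with $|S_s|=s$.

\subsection{Our Results}

All constants hidden by $O(\cdot)$ in this paper are absolute.
\begin{itemize}
\item \emph{(Efficiency)}
For i.i.d.\ bidders, the greedy menu $S_s$ loses an $O(1/s)$ fraction of $\eff^*$. There are i.i.d.\
capped bidders for which every menu of $s$ sizes loses at least a $1/(22s)$ fraction. So in the worst
case over i.i.d.\ priors, $\Theta(1/\varepsilon)$ sizes are necessary and sufficient for a
$1-\varepsilon$ fraction of $\eff^*$. For independent bidders with different laws we prove a loss of
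$O(\log\log s/s)$, which leaves a gap of $\log\log s$ (Theorem~\ref{thm:main}).

For independent bidders, one size achieves $\eff^*/4.75$, and one size with one posted price achieves
$\eff^*/6$. No factor below $2$ is possible with one size (Theorem~\ref{thm:one}).

In contrast, correlated bidders can need $\Omega(\log m)$ sizes for any constant factor
(Example~\ref{ex:corr}).

\item \emph{(Revenue)}
Suppose the bidders are independent and capped, and each value has finite support and is independent
of its cap. Then the bounds $4.75$, $O(\log\log s/s)$ and, for i.i.d.\ bidders, $\Theta(1/s)$ hold for
optimal revenue as well (Theorem~\ref{thm:rev}).
\end{itemize}

The obvious menu is a geometric grid, which guarantees a loss of $O((\log m)/s)$ by
inequality~\eqref{eq:round} below. Concentration can remove the dependence on $m$. It does not
directly give the rate $1/s$, because the best size is selected after the values are seen and may lie
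where their fluctuation is unusually large. We instead show that, with i.i.d.\ bidders, \emph{every}
menu of $s\ge2$ sizes contains a size whose deletion costs $O(\eff^*/s^2)$. The proof resamples one
bidder at a time to control the fluctuation on the event that this size wins.

\subsection{Related Work}

The closest papers are~\cite{Mut09,GKM12}. The first introduces cardinal auctions and computes their
allocations and prices. The second compares minimum-pay pricing with VCG in full-information
equilibria. Both keep all $m$ sizes available. Ghosh and Sayedi~\cite{GS10} study ad auctions with two
configurations, exclusive and shared, and take these configurations as given. Salek and
Kempe~\cite{SK08} study optimal auctions in which a private scalar value is discounted by a known
function of the number of winners. To our knowledge, the loss from restricting the possible sizes has
not been bounded before.

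Babaioff, Blumrosen and Roth~\cite{BBR09} use a supply chosen independently of the bids, in a model
with uncertain supply and no externality. Work on menu-size complexity, such as~\cite{BGN17}, counts
the lotteries offered to a buyer, which is a different resource. De, Nadimpalli, O'Donnell and
Servedio~\cite{DNOS24}, and then Nadimpalli~\cite{Nad26}, approximate a supremum using a number of
indices that depends only on the error. Their theorems concern centered Gaussian processes and shift
the retained variables, so they do not apply to $(W_k)$.

Several of our tools are standard. Lemma~\ref{lem:gap} is the correlation gap for $k$ units; see
Yan~\cite{Yan11}. The posted price argument is that of threshold prophet
inequalities~\cite{SC84,CHMS10}. What is new there is the benchmark, which also chooses $k$ in
hindsight. Reverse greedy deletion has been analyzed for other problems, such as
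$k$-median~\cite{CKY06}, and resampling one coordinate is a basic device of Stein's
method~\cite{Cha07}.

\section{Preliminary Observations}

Keeping the best $a$ winners of an edition of size $b$ shows that
\begin{equation}\label{eq:round}
W_a\ge \frac ab\,W_b\qquad\text{for }a\le b .
\end{equation}
From now on bidders are independent, except in Example~\ref{ex:corr}. Put $v_i(k)=0$ for $k>m$. For a
\emph{level} $t>0$, define
\[
N_k(t)=|\{i:v_i(k)>t\}|,\qquad \lambda_k(t)=\E N_k(t),\qquad w_k(t)=\min\{k,N_k(t)\}.
\]
We omit $t$ when it is fixed. The count $N_k(t)$ is a sum of independent Bernoulli variables, and it
is nonincreasing in $k$ and in $t$. We have $W_k=\int_0^\infty w_k(t)\,dt$. Its deterministic
counterpart is
\[
U_k=\int_0^\infty\min\{k,\lambda_k(t)\}\,dt .
\]

\begin{lemma}\label{lem:gap}
For all $k$ and $t$, we have $t\min\{k,\lambda_k(t)\}\le U_k\le\frac e{e-1}\E W_k$.
\end{lemma}
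\begin{proof}
The first inequality holds because the integrand of $U_k$ is nonincreasing. For the second, use
$w_k\ge k(1-(1-1/k)^{N_k})$. By independence,
$\E w_k\ge k(1-e^{-\lambda_k/k})\ge(1-1/e)\min\{k,\lambda_k\}$. Now integrate over $t$.
\end{proof}

The next observation controls all sizes at once at a given level.

\begin{lemma}\label{lem:max}
For every level and every $j$,
\[
\E\max_{k\ge j}(N_k-\lambda_k)^+\le\sqrt{\lambda_j}
\qquad\text{and}\qquad
\E\max_{k\ge j}(N_k-\lambda_k)^2\le8\lambda_j .
\]
\end{lemma}
\begin{proof}
Let $Y_k=N_k-N_{k+1}$. Each bidder independently contributes to at most one $Y_k$, so the $Y_k$ are
negatively associated~\cite{DR98}, and so are the $-Y_k$. Shao's comparison
theorem~\cite[Theorem~1]{Sha00} says the following. For negatively associated variables and a
nondecreasing convex $f$, the expectation of $f$ of the largest partial sum does not decrease when the
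variables are replaced by independent ones with the same marginals.

Apply it to $Y_k-\E Y_k$ for $k=m,m-1,\dots,j$, whose partial sums are $N_k-\lambda_k$. The independent
version is a mean-zero martingale $M$. Its final variance is
$\sigma^2=\sum_{k\ge j}\operatorname{Var}Y_k\le\lambda_j$. The Dubins--Schwarz inequality~\cite{DS88}
gives $\E\max M^+\le\sigma$, and Doob's inequality gives $\E\max M^2\le4\sigma^2$. Taking $f(y)=y^+$
proves the first claim. Taking $f(y)=(y^+)^2$, once for each sign, proves the second.
\end{proof}

\section{Efficiency Analyses}

We begin with the auctioneer who fixes the size in advance.

\begin{theorem}\label{thm:one}
For independent bidders, some size $k$ satisfies $\eff^*\le\frac{3e}{e-1}\eff(\{k\})\le4.75\,\eff(\{k\})$.
Selling an edition of this size at one suitable price, first come first served, gives expected
efficiency at least $\eff^*/6$ in any order of arrival. The factor $4.75$ cannot be replaced by a
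constant below $2$.
\end{theorem}
\begin{proof}
Scale values so that $\max_kU_k=1$. We first show that $\eff^*\le3$. At level $t$, let $j=j(t)$ be the
least $k\ge1$ with $\lambda_k\le k$. The difference $w_k-\min\{k,\lambda_k\}$ is at most $0$ for $k<j$,
and at most $N_k-\lambda_k$ for $k\ge j$. Hence
\[
\eff^*\le1+\int_0^\infty\E\max_{k\ge j(t)}\bigl(N_k(t)-\lambda_k(t)\bigr)^+dt .
\]
The integrand is at most $\lambda_1(t)$. By Lemmas~\ref{lem:max} and~\ref{lem:gap}, it is also at most
$\sqrt{\lambda_j(t)}\le t^{-1/2}$. Let $\tau=\inf\{t:\lambda_1(t)\le1\}$. Then
$\tau+\int_\tau^\infty\lambda_1(t)\,dt=U_1\le1$. Splitting the integral at $\tau$ gives
\[
\eff^*\le1+2\sqrt\tau+(1-\tau)\le3 .
\]
Choose $k$ with $U_k=1$. Lemma~\ref{lem:gap} now gives the first claim.

Post the price $\pi=1/(2k)$. Then
$\sum_i\E(v_i(k)-\pi)^+=\int_\pi^\infty\lambda_k(t)\,dt\ge U_k-k\pi=1/2$.
Let $q=\Pr[N_k(\pi)\ge k]$. The expected revenue is at least $q/2$. Bidder $i$ finds a copy whenever
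fewer than $k$ other bidders have value above $\pi$. This event is independent of $v_i$ and has
probability at least $1-q$. So the bidders' total expected utility is at least $(1-q)/2$, and the
expected efficiency is at least $1/2\ge\eff^*/6$.

For the last claim, take $m$ bidders with value $1/m$ and cap $m$. Add a bidder with cap $1$ whose
value is $m$ with probability $1/m$ and $0$ otherwise. Then $\eff^*=2-1/m$, while $\E W_k\le1+1/m$ for
every $k$.
\end{proof}

Our main result describes what further sizes add.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le s\le m$, the greedy menus satisfy
\begin{align*}
\eff(S_s)&\ge\Bigl(1-\frac Cs\Bigr)\eff^*&&\text{for i.i.d.\ bidders,}\\
\eff(S_s)&\ge\Bigl(1-\frac{C\ln\ln(s+2)}s\Bigr)\eff^*&&\text{for independent bidders.}
\end{align*}
The first rate is tight: for every $s$ there is an instance with i.i.d.\ capped bidders in which every
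menu $S$ of at most $s$ sizes has $\eff(S)\le(1-\frac1{22s})\eff^*$.
\end{theorem}

We need two lemmas. The first bounds the increments of $W_k$, for $k$ above a cutoff $h$, by those of a
process $Z_k$ that is additive over bidders. Informally, $x(v)$ bounds what a bidder with curve $v$
can add to an edition of size at least $h$, and $d_k(v)$ is the part of this that she has lost by size
$k$. The main point is that the potential $\phi_k$ in~(d) stays bounded however large $m$ is.

\begin{lemma}\label{lem:compare}
Let the bidders be independent, let $\eff^*=1$, and let $h$ be an integer with $16\le h<m$. There are
numbers $c_h,\dots,c_m$, functions $0=d_h\le d_{h+1}\le\dots\le d_m\le x$ of a value curve, and a
function $\xi\ge0$ of the profile $(v_1,\dots,v_n)$ with the following properties. Write
\[
Z_k=c_k-\sum_id_k(v_i),\qquad R_k=\sum_i\E\,d_k(v_i).
\]
\begin{itemize}
\item[(a)] $W_b-W_a\le Z_b-Z_a+\xi$ whenever $h\le a<b\le m$.
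\item[(b)] Replacing one bidder's curve by a curve $v$ raises each $W_k$ with $k\ge h$ by at most
$x(v)+\xi$, where $\xi$ is evaluated before the replacement.
\item[(c)] $\E\xi^2=O(h^{-8})$ and $R_m=O(\log h)$.
\item[(d)] For $h\le k\le m$ we have $0\le\phi_k\le O(1)$, where
\[
\phi_k=\E Z_k+\sum_i\E\bigl[d_k(v_i)\min\{1,hx(v_i)\}\bigr]+\sum_{j=h+1}^k\frac hj\,(R_j-R_{j-1}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:two}
U_k\le2\quad\text{and}\quad\min\{k,\lambda_k(t)\}\le2/t\qquad\text{for all }k,t .
\end{equation}
Put $t_0=h^{-8}$ and $t_1=16/h\le1$. Call a level \emph{low} if $t\le t_0$, \emph{middle} if
$t_0<t\le t_1$, and \emph{high} if $t>t_1$. At each level we construct a process $z_k$ and an error
$\epsilon\ge0$ such that
\begin{equation}\label{eq:level}
w_b-w_a\le z_b-z_a+\epsilon\qquad\text{for }h\le a<b .
\end{equation}
We twice use \emph{thinning}: a sum of independent Bernoulli variables with mean at least $\nu$
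stochastically dominates such a sum with mean exactly $\nu$.

\medskip\noindent\emph{Low levels.}
Let $z_k=\min\{k,\lambda_k\}$ and $\epsilon=2\max_k|w_k-z_k|$. Then~\eqref{eq:level} holds. Let $j$ be
the least $k\ge1$ with $\lambda_k\le k$. For $k\ge j$ we have $|w_k-z_k|\le|N_k-\lambda_k|$, and
Lemma~\ref{lem:max} applies with $\lambda_j\le2/t$. For $k<j$ we have
$|w_k-z_k|=(k-N_k)^+\le(j-1-N_{j-1})^+$. By thinning, the last quantity has second moment at most
$j-1\le2/t$. Thus $\|\epsilon\|_2=O(t^{-1/2})$, whose integral over the low levels is $O(h^{-4})$.

\medskip\noindent\emph{High levels.}
Here~\eqref{eq:two} gives $\lambda_h<h/8$, and therefore
\begin{equation}\label{eq:high}
\int_{t_1}^\infty\lambda_h(t)\,dt\le U_h\le2 .
\end{equation}
Let $\kappa(t)=h$, $z_k=\lambda_h-(N_h-N_k)$ and $\epsilon=(N_h-h)^+$. Since $w_b\le N_b$ and
$w_a\ge N_a-\epsilon$, inequality~\eqref{eq:level} holds. Also $\epsilon^2\le\binom{N_h}{h+1}$, so
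\[
\E\epsilon^2\le\frac{\lambda_h^{h+1}}{(h+1)!}\le8\lambda_h^2\,(e/8)^h .
\]
By~\eqref{eq:high}, the integral of $\|\epsilon\|_2$ over the high levels is $O(h^{-4})$.

\medskip\noindent\emph{Middle levels.}
Put $g=t^{-2/3}$, and let $\kappa=\kappa(t)$ be the least $k\ge h$ with $\lambda_k+g\le k$. It may exceed
$m$. Define
\[
z_k=\begin{cases}k,&k<\kappa,\\ \lambda_\kappa+3g-(N_\kappa-N_k),&k\ge\kappa,\end{cases}
\]
and let $\epsilon=\epsilon'+\epsilon''$, where
\[
\epsilon'=(N_\kappa-\lambda_\kappa-g)^+,\qquad
\epsilon''=\one[\kappa>h]\,(\kappa-1-2g-N_{\kappa-1})^+ .
\]
We check~\eqref{eq:level} in three cases.
\begin{itemize}
\item If $b<\kappa$, then $N_b\le N_a$ gives $w_b-w_a\le b-a$.
\item If $a\ge\kappa$, then $w_b\le N_b$ and $w_a\ge N_a-(N_\kappa-\kappa)^+\ge N_a-\epsilon'$.
\item If $a<\kappa\le b$, then $w_b\le N_b\le z_b-2g+\epsilon'$ and
$w_a\ge a-(\kappa-1-N_{\kappa-1})^+\ge z_a-2g-\epsilon''$.
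\end{itemize}
By~\eqref{eq:two}, $\lambda_\kappa\le2/t$. If $\kappa>h$, then $\nu=\min\{\kappa-1,\lambda_{\kappa-1}\}$
satisfies $\kappa-1-g\le\nu\le2/t$, so $\epsilon''\le(\nu-g-N_{\kappa-1})^+$. After thinning, each error
is therefore at most the excess over $g$ of a one-sided deviation of a Bernoulli sum with mean at most
$2/t$. By Bernstein's inequality, such a deviation exceeds $y\ge g$ with probability at most
\[
\exp\Bigl(-\frac{y^2}{4/t+y}\Bigr)\le\exp\bigl(-yt^{1/3}/5\bigr).
\]
So each error has second moment at most $50\,t^{-2/3}\exp(-t^{-1/3}/5)$. This is $O(h^{-8})$ uniformly
for $t\le16/h$.

\medskip\noindent\emph{The definitions, and proof of (a).}
Let $Z_k=\int_0^\infty z_k(t)\,dt$. It has the stated form with
\[
d_k(v)=\int_{t_0}^\infty\one\bigl[\kappa(t)\le k\text{ and }v(k)\le t<v(\kappa(t))\bigr]\,dt .
\]
For $t>t_0$, let $\rho=\rho(t)$ be the least $k\ge h$ with $\lambda_k\le2k$. Then $\rho\le\kappa$, and
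$\rho=h$ at high levels. By~\eqref{eq:two}, $\lambda_\rho\le4/t$. Define
\begin{align*}
x(v)&=\int_{t_0}^\infty\one[v(\rho(t))>t]\,dt,\\
\xi&=t_0+\int_0^\infty\epsilon(t)\,dt+\int_{t_0}^{t_1}\one[\rho>h\text{ and }N_{\rho-1}<\rho-1]\,dt .
\end{align*}
The functions $d_k$ are nondecreasing in $k$, and $d_k\le x$ because $\rho\le\kappa$.
Integrating~\eqref{eq:level} gives~(a).

\medskip\noindent\emph{Proof of (b).}
The replacement raises $w_k(t)$ by at most $1$, and only if $v(k)>t$ and $N_k(t)<k$. Low levels
contribute at most $t_0$. The other levels with $\rho(t)\le k$ contribute at most $x(v)$. At each
remaining level that contributes, $h\le k<\rho$ and $N_{\rho-1}\le N_k<\rho-1$. These levels are counted
by the last term of $\xi$.

\medskip\noindent\emph{Proof of (c).}
If $\rho>h$, then $\lambda_{\rho-1}>2(\rho-1)\ge2h$. By a Chernoff bound, the event in the last term of
$\xi$ has probability at most $e^{-h/4}$. Minkowski's inequality and the estimates above now give
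$\|\xi\|_2=O(h^{-4})$. Moreover,
\[
R_m\le\sum_i\E x(v_i)=\int_{t_0}^\infty\lambda_{\rho(t)}(t)\,dt\le4\ln(t_1/t_0)+2 .
\]

\medskip\noindent\emph{Proof of (d).}
At low and high levels, $\E z_k=\min\{k,\lambda_k\}$. At middle levels,
$0\le\E z_k\le\min\{k,\lambda_k\}+3g$. Hence $0\le\E Z_k\le2+9t_1^{1/3}\le11$.

For the second term of $\phi_k$, write $x=x'+x''$, where $x'$ comes from the middle levels and $x''$
from the high ones. Considering which part is larger gives $x\min\{1,hx\}\le4h(x')^2+2x''$.
By~\eqref{eq:high}, $\sum_i\E x''(v_i)\le2$. A set $A\subseteq(0,\infty)$ of measure $y$ has
$y^2\le2\int_At\,dt$, so
\[
\sum_i\E\bigl[x'(v_i)^2\bigr]\le2\int_{t_0}^{t_1}t\,\lambda_{\rho(t)}(t)\,dt\le8t_1=\frac{128}h .
\]
Since $0\le d_k\le x$, the second term lies between $0$ and $516$.

Finally, a level $t>t_0$ contributes to $R_j-R_{j-1}$ only when $j>\kappa(t)$. Its contributions are
nonnegative and total at most $\lambda_\kappa$. At middle levels $\lambda_\kappa\le\kappa$, and at high
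levels $\kappa=h$. So the third term lies between $0$ and
$\int_{t_0}^\infty(h/\kappa)\lambda_\kappa\,dt\le ht_1+2=18$.
\end{proof}

The second lemma finds a size that is cheap to delete.

\begin{lemma}\label{lem:delete}
Let $S$ be any menu of $s\ge2$ sizes. For i.i.d.\ bidders, some $b\in S$ satisfies
\[
\eff(S)-\eff(S\setminus\{b\})=O(\eff^*/s^2).
\]
For independent bidders, the same holds with an additional factor $\ln\ln(s+2)$.
\end{lemma}
\begin{proof}
Scale so that $\eff^*=1$. We may assume $s\ge32$. Set $h=\lfloor s/2\rfloor$ when proving the i.i.d.\
bound, and $h=\lceil s\ln s\rceil$ when proving the general bound.

We will choose a set $T\subseteq S$ with $|T|\ge s/4$. For $b\in T$, put
\[
G_b=\Bigl(W_b-\max_{l\in T\setminus\{b\}}W_l\Bigr)^+,\qquad
p_b=\E\bigl[(1+W_b)\one[G_b>0]\bigr].
\]
Deleting $b$ from $S$ costs at most $\E G_b$. The events $\{G_b>0\}$ are disjoint, so
$\sum_bp_b\le2$. We will also choose numbers $\gamma_b\ge0$, for $b\in T\setminus\{\min T\}$, with sum at
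most some $\Gamma$. Markov's inequality, applied to both sequences, then gives a $b\ne\min T$ with
\begin{equation}\label{eq:pick}
p_b=O(1/s)\qquad\text{and}\qquad\gamma_b=O(\Gamma/s).
\end{equation}

\medskip\noindent\emph{Case 1: more than half of $S$ lies below $h$.}
This cannot happen for $h=\lfloor s/2\rfloor$, so it concerns only the general bound. Take
$T=S\cap[s/4,h)$. Let $\gamma_b=\ln(b/a)$, where $a$ is the predecessor of $b$ in $T$. Then we may take
$\Gamma=\ln(4h/s)=O(\ln\ln s)$. By~\eqref{eq:round}, $G_b\le(1-a/b)W_b\le\gamma_bW_b$. Hence
$\E G_b\le\gamma_bp_b$, and~\eqref{eq:pick} finishes this case.

\medskip\noindent\emph{Case 2: at least half of $S$ lies in $[h,m]$.}
Take $T=S\cap[h,m]$ and apply Lemma~\ref{lem:compare}. For each $b\in T\setminus\{\min T\}$, let $a$ be
an element of $T$ below $b$ with the largest $\phi_a$, and put $\gamma_b=(\phi_b-\phi_a)^+$. The
$\gamma_b$ are the increments of the running maximum of $\phi$ on $T$. By~(d), we may take
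$\Gamma=O(1)$.

Fix $b$ as in~\eqref{eq:pick}, together with its $a$, and write $G,p,\gamma$ for $G_b,p_b,\gamma_b$. Put
\[
\delta=d_b-d_a,\qquad D=\sum_i\delta(v_i),\qquad r=\E D=R_b-R_a,\qquad\mu=\E(Z_b-Z_a).
\]
Then $0\le\delta\le x$ and $Z_b-Z_a=\mu+r-D$. Property~(a) gives
\begin{equation}\label{eq:G}
G\le\mu+r-D+\xi\qquad\text{on the event }\{G>0\},
\end{equation}
and the definition of $\phi$ gives
\begin{equation}\label{eq:phi}
\mu+\sum_i\E\bigl[\delta(v_i)\min\{1,hx(v_i)\}\bigr]+\frac{hr}b\le\phi_b-\phi_a\le\gamma .
\end{equation}
We show that $\E G=O(s^{-2})$ in both settings.

\medskip\noindent\emph{Independent bidders, $h=\lceil s\ln s\rceil$.}
For $y\ge0$ we have $e^{-y}\le1-y+y\min\{1,y\}$. By independence and~\eqref{eq:phi},
\[
\E e^{h(\mu+r-D)}\le\exp\Bigl(h\mu+h\sum_i\E\bigl[\delta(v_i)\min\{1,h\delta(v_i)\}\bigr]\Bigr)\le e^{h\gamma}.
\]
Using~\eqref{eq:G} and $y^+\le e^{hy}/h$, we obtain
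\begin{align*}
\E G&\le p\,(\gamma+1/s)+\E(\mu+r-D-\gamma-1/s)^++\E\xi\\
&\le p\,(\gamma+1/s)+e^{-h/s}/h+\E\xi=O(s^{-2}).
\end{align*}

\medskip\noindent\emph{I.i.d.\ bidders, $h=\lfloor s/2\rfloor$.}
Let $L=\E G$. If $L\le p/h$ we are done, so assume $p<hL$. By~\eqref{eq:G}, both $G$ and $D$ are at most
$\mu+r+\xi$ when $G>0$. Thus $G^2$ and $DG$ are integrable, and
\begin{equation}\label{eq:square}
\E G^2\le\mu L+\E[(r-D)G]+\E[\xi G].
\end{equation}
Let $v_i'$ be an independent copy of $v_i$, and let $G^{(i)}$ be $G$ with $v_i$ replaced by $v_i'$.
Exchanging $v_i$ and $v_i'$ shows that $\E[\delta(v_i)G]=\E[\delta(v_i')G^{(i)}]$. Therefore
\begin{equation}\label{eq:stein}
\E[(r-D)G]=\sum_i\E\bigl[\delta(v_i')\,(G-G^{(i)})\bigr].
\end{equation}
The replacement lowers $W_b$ by at most $v_i(b)$. By~(b), it raises each $W_l$ with $l\in T$ by at most
$x(v_i')+\xi$. Since also $G-G^{(i)}\le G$,
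\[
G-G^{(i)}\le\min\{G,x(v_i')\}+v_i(b)\one[G>0]+\xi .
\]
We insert these three terms into~\eqref{eq:stein} in turn, using that $v_i'$ is independent of the
original profile.

Given $v_i'$, the first term has expectation at most $\min\{L,p\,x(v_i')\}\le L\min\{1,hx(v_i')\}$. So it
contributes at most $L\sum_i\E[\delta(v_i)\min\{1,hx(v_i)\}]$.

For the second term, identical laws give $\E\delta(v_i')=r/n$ for every $i$. The average of all $n$
values $v_i(b)$ is at most the average $W_b/b$ of the $b$ largest. So this term contributes at most
\[
\frac rb\,\E\bigl[W_b\one[G>0]\bigr]\le\frac{rp}b\le L\,\frac{hr}b .
\]

The third term contributes $r\,\E\xi$, which is $O(h^{-3})$ by~(c).

Combining these bounds with~\eqref{eq:square} and~\eqref{eq:phi} gives
\[
\E G^2\le\gamma L+O(h^{-3})+\tfrac12\E G^2+\tfrac12\E\xi^2 .
\]
So $\E G^2\le2\gamma L+O(h^{-3})$. By the Cauchy--Schwarz inequality,
\[
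L^2\le p\,\E G^2\le2\gamma pL+O(ph^{-3}).
\]
Hence $L\le2\gamma p+O(\sqrt{ph^{-3}})$, which is $O(s^{-2})$ by~\eqref{eq:pick}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The greedy deletion from $S_j$ costs no more than the deletion in Lemma~\ref{lem:delete}. Sum over
$j=s+1,\dots,m$. The two guarantees follow from
\[
\sum_{j>s}\frac1{j^2}\le\frac1s\qquad\text{and}\qquad
\sum_{j>s}\frac{\ln\ln(j+2)}{j^2}=O\Bigl(\frac{\ln\ln(s+2)}s\Bigr).
\]

\medskip\noindent
{\bf Tightness.}
Let $m=2s$ and let $n\to\infty$. Each bidder's cap is uniform on $[m]$. Independently of her cap, her
value is $m+1$ with probability $1/n$ and $1$ otherwise. The expected number of bidders with the high
value is $1$, so $\eff^*\le2m=4s$.

Fix a menu $S$ with $|S|\le s$. Consider the event that exactly one bidder has the high value, that her
cap $c$ is not in $S$, and that at least $m$ other bidders have cap $m$. Its probability is at least
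$1/(2e)-o(1)$, uniformly in $S$. On this event, $W_k=m+k$ for $k\le c$ and $W_k=k\le m$ for $k>c$, so the
menu loses at least $1$. The relative loss is therefore at least $(1-o(1))/(8es)$, and $8e<22$.
\end{proof}

\paragraph{Contrasts with correlated bidders}
Independence is essential in both theorems. A shock that moves all bidders together can make the
unrestricted cardinal auction much better than any short menu.

\begin{example}\label{ex:corr}
Let $m=2^J$ and draw $K$ uniformly from $\{1,2,4,\dots,2^J\}$. Every bidder has value $1/K$ and cap $K$.
Then $W_k=(k/K)\one[k\le K]$, so $\eff^*=1$ and $\E W_k\le2/(J+1)$ for every $k$. Thus
$\eff(S)\le2|S|/(1+\log_2m)$ for every menu $S$. \hfill$\Box$
\end{example}

\section{Revenue Analyses}

We now return to capped bidders, whose values and caps are both private. Let $\Rev(S)$ be the highest
expected revenue of a Bayesian incentive compatible, interim individually rational auction with sizes
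in $S$. Let $\Rev^*=\Rev([m])$.

\begin{theorem}\label{thm:rev}
Suppose the bidders are independent and capped, and each value $u_i$ has finite support and is
independent of the cap $k_i$. Then some size $k$ has $\Rev(\{k\})\ge\Rev^*/4.75$. For every $s\le m$,
some menu $S$ of $s$ sizes has
\[
\Rev(S)\ge\Bigl(1-\frac{C\ln\ln(s+2)}s\Bigr)\Rev^* .
\]
For i.i.d.\ bidders the factor improves to $1-C/s$, and this rate is tight. These revenues are attained
by auctions in which reporting the true value and cap is a dominant strategy.
\end{theorem}
\begin{proof}
Let $\psi_i$ be the ironed virtual value function of $u_i$, which is nondecreasing. We use Myerson's
theorem~\cite{Mye81} in its form for finite supports~\cite{Elk07}. A single-parameter bidder's expected
payment in an incentive compatible, individually rational auction is at most
$\E[\psi_i(u_i)\one[i\text{ wins}]]$. Equality holds if her allocation is a nondecreasing function of
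$\psi_i(u_i)$ and, on winning, she pays the least value in the support with which she would still win.

Let $\eff^\psi(S)$ be the efficiency of $S$ for the curves $\psi_i(u_i)^+\one[k\le k_i]$. We claim that
$\Rev(S)=\eff^\psi(S)$. By individual rationality, no bidder wins above her cap. Conditioning on $k_i$
does not change the law of $u_i$, so Myerson's bound applies for each cap separately. Summing over the
bidders gives $\Rev(S)\le\eff^\psi(S)$.

For the converse, consider the outcomes that have size in $S$ and respect the winners' reported caps.
Select one with the highest total ironed virtual value, breaking ties by a fixed order on outcomes.
Charge each winner her least winning value. With true caps, this auction is truthful in the values and
earns $\eff^\psi(S)$.

It remains to check that a false cap never helps. Fix the other reports. Let $o(l)$ be the best outcome
in which $i$ wins, when she reports cap $l$. If there is none, this report cannot win. Otherwise $o(l)$
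does not depend on her reported value. She wins exactly when $o(l)$ beats the best outcome without her,
which does not depend on her report at all. For $l<k_i$, the outcome $o(l)$ is no better than $o(k_i)$,
so her price is no lower. For $l>k_i$, either $o(l)=o(k_i)$ and nothing changes, or $o(l)$ has size above
$k_i$ and winning gives her utility $-\infty$. This proves the claim.

The virtual curves are independent, and they are i.i.d.\ if the bidders are. So
Theorems~\ref{thm:one} and~\ref{thm:main} give the guarantees. In the tight instance of
Theorem~\ref{thm:main}, values are independent of caps. The virtual values there are $m+1$ and
$(n-m-1)/(n-1)$, and the latter tends to $1$. Hence, for large $n$, every menu of at most $s$ sizes
loses at least a $1/(22s)$ fraction of $\Rev^*$.
\end{proof}

\section{Concluding Remarks and Future Directions}

What a cardinal auction gains over a fixed supply depends on the kind of uncertainty that the
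auctioneer faces. With a common shock, the gain in efficiency can grow with $\log m$. With independent
bidders it is at most a constant factor. With i.i.d.\ bidders, a menu of $s$ sizes leaves a worst-case
loss of $\Theta(1/s)$.

We do not know whether the factor $\log\log s$ is needed when the bidders have different laws. Our proof
uses identical laws only once, to bound the effect of removing the resampled bidder's old value in
Lemma~\ref{lem:delete}. The best factor for a single size, which lies between $2$ and $4.75$, is also
open. Finally, when a bidder's value and cap are dependent, the auctioneer can use the edition size to
screen bidders. It would be interesting to know how many sizes she then needs for nearly optimal
revenue.

\begin{thebibliography}{DNOS24}

\bibitem[BBR09]{BBR09}
M.~Babaioff, L.~Blumrosen, and A.~Roth.
\newblock Auctions with online supply.
\newblock arXiv:0905.3429, 2009.

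\bibitem[BGN17]{BGN17}
M.~Babaioff, Y.~A. Gonczarowski, and N.~Nisan.
\newblock The menu-size complexity of revenue approximation.
\newblock In {\em STOC}, 2017.

\bibitem[Cha07]{Cha07}
S.~Chatterjee.
\newblock Stein's method for concentration inequalities.
\newblock {\em Probability Theory and Related Fields}, 138:305--321, 2007.

\bibitem[CHMS10]{CHMS10}
S.~Chawla, J.~D. Hartline, D.~L. Malec, and B.~Sivan.
\newblock Multi-parameter mechanism design and sequential posted pricing.
\newblock In {\em STOC}, 2010.

\bibitem[CKY06]{CKY06}
M.~Chrobak, C.~Kenyon, and N.~Young.
\newblock The reverse greedy algorithm for the metric $k$-median problem.
\newblock {\em Information Processing Letters}, 97(2):68--72, 2006.

\bibitem[DNOS24]{DNOS24}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~A. Servedio.
\newblock Sparsifying suprema of Gaussian processes.
\newblock arXiv:2411.14664, 2024.

\bibitem[DR98]{DR98}
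D.~Dubhashi and D.~Ranjan.
\newblock Balls and bins: A study in negative dependence.
\newblock {\em Random Structures \& Algorithms}, 13(2):99--124, 1998.

\bibitem[DS88]{DS88}
L.~E. Dubins and G.~Schwarz.
\newblock A sharp inequality for sub-martingales and stopping-times.
\newblock {\em Ast\'erisque}, 157--158:129--145, 1988.

\bibitem[Elk07]{Elk07}
E.~Elkind.
\newblock Designing and learning optimal finite support auctions.
\newblock In {\em SODA}, 2007.

\bibitem[GKM12]{GKM12}
M.~Gupte, D.~Krushevskaja, and S.~Muthukrishnan.
\newblock Analyses of cardinal auctions.
\newblock arXiv:1205.2740, 2012.

\bibitem[GS10]{GS10}
A.~Ghosh and A.~Sayedi.
\newblock Expressive auctions for externalities in online advertising.
\newblock In {\em WWW}, pages 371--380, 2010.

\bibitem[Mut09]{Mut09}
S.~Muthukrishnan.
\newblock Bidding on configurations in internet ad auctions.
\newblock In {\em Computing and Combinatorics}, pages 1--6, 2009.

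\bibitem[Mye81]{Mye81}
R.~B. Myerson.
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Nad26]{Nad26}
S.~Nadimpalli.
\newblock Optimal sparsification of Gaussian processes.
\newblock arXiv:2606.19763, 2026.

\bibitem[NR07]{NR07}
N.~Nisan and A.~Ronen.
\newblock Computationally feasible VCG mechanisms.
\newblock {\em Journal of Artificial Intelligence Research}, 29:19--47, 2007.

\bibitem[SC84]{SC84}
E.~Samuel-Cahn.
\newblock Comparison of threshold stop rules and maximum for independent nonnegative random variables.
\newblock {\em Annals of Probability}, 12(4):1213--1216, 1984.

\bibitem[Sha00]{Sha00}
Q.-M. Shao.
\newblock A comparison theorem on moment inequalities between negatively associated and independent
random variables.
\newblock {\em Journal of Theoretical Probability}, 13(2):343--356, 2000.

\bibitem[SK08]{SK08}
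M.~Salek and D.~Kempe.
\newblock Auctions for share-averse bidders.
\newblock In {\em WINE}, 2008.

\bibitem[Yan11]{Yan11}
Q.~Yan.
\newblock Mechanism design via correlation gap.
\newblock In {\em SODA}, 2011.

\end{thebibliography}

\end{document}
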